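# Age of Gossip With a Faster Drone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ gossiping nodes that are split into equal cells and receive the updates of a source through one drone. The drone follows an irreducible continuous-time Markov chain (CTMC) on the cells with speed $\lambda_m$. We ask whether raising $\lambda_m$, with everything else fixed, always lowers the steady-state version age. For fully-connected cells, we find the average version age in closed form for every such CTMC and every cell size, and we prove that it is strictly decreasing in $\lambda_m$. Each unit of time that a speed-up removes from the mean wait for the drone removes between one half and one unit from the mean update delay, and neither constant can be improved. For reversible CTMCs, the version age is stochastically nonincreasing in $\lambda_m$ for every topology inside the cells. Outside these cases, speed can hurt. On a long one-way ring of cells that gossip on a suitable tree, a faster drone can raise the average version age of the network. On such a ring, it can also raise a tail probability of the version age with only two nodes per cell.

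## I. Introduction

Drones can carry time-sensitive information to clusters of devices that have no other connection, as in remote sensing and disaster response. The devices in a cluster then share what they receive by gossiping. The simplest way to try to keep such a network fresher is to fly the drone faster along the same route.

However, it is not clear that this works. A faster drone returns sooner, but it also leaves sooner, and the long-run rate at which it serves a cell does not change. Each visit then seeds the cell with fewer copies of the latest version, so gossip has more work to do.

Freshness is commonly measured by the age of information [1] or, in gossip networks, by the version age [2]. Yates [2] analyzed the fully-connected network with a static source, and [3] expressed the age on any static network through first passage percolation. For terminals that do not gossip, [4] found the exact age under Markovian trajectories. An example in [5] shows that letting nodes exchange positions can raise the age at one position, although the network average falls in that example.

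The model that we study is due to Srivastava and Ulukus [6]. They showed that the mean time between two transmissions to a cell does not depend on the drone's speed. For fully-connected mobility, they identified a dual bottleneck between speed and dissemination rate. Their version age results are scaling laws, which do not decide whether a given speed-up helps.

Monotonicity in the speed of a Markov chain has been studied elsewhere. In queueing, it is the subject of Ross's conjecture [7], which was proved for classes of modulating chains in, e.g., [8], [9]. Holmes and Peres [10] recently proved that the mean time to accumulate prescribed occupation times decreases under a uniform speed-up of any finite irreducible chain, and that stochastic monotonicity can fail. In their problem, occupation time has the same value whenever it is accumulated. With gossip, its value depends on how long the update then has to spread.

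In this work, we show that the answer depends on both the route and the gossip topology. Section III reduces the version age to a travel time. Section IV contains our main results, for the fully-connected cells of [6] and any irreducible route: an exact formula for the average version age, and bounds on its derivative which show that speed always helps. Section V proves stochastic monotonicity for reversible routes and any topology. Section VI gives two examples on a one-way ring in which speed hurts.

## II. System Model and the Version Age Metric

A source generates versions as a rate $\lambda_e$ Poisson process $N_0(t)$ and sends its current version to the drone at rate $\lambda_s$. There are $f\ge2$ cells, each with $k=n/f$ nodes. The nodes of a cell are joined by an undirected graph, which is complete in [6]. Each node pushes its version at total rate $\lambda$, split equally among its neighbors. A receiver keeps the newer version, and there is no gossip between cells.

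The drone's cell $Z_t$ is a CTMC with generator $\lambda_m\boldsymbol Q$. The *route* $\boldsymbol Q$ is irreducible, has all diagonal entries equal to $-1$, and has stationary distribution $\boldsymbol\pi$. The drone transmits at rate $\lambda_d$, each time to a uniformly chosen node of its current cell. All rates are positive, and the Poisson clocks are independent of each other and of $Z$.

The version age $X_v$ of node $v$ is the number of versions by which $v$ lags the source in steady state. We take $v$ in cell $1$. Let $H$ be the hitting time of cell $1$ for a drone of speed $1$ started from $\boldsymbol\pi$, with $H=0$ if it starts there. We write
$$h=\mathbb E[H],\qquad s=\frac1{\lambda_m},\qquad c=\frac{\pi_1\lambda_d}{k}.$$
Thus, $sh$ is the mean wait for the drone, and $c$ is the long-run transmission rate to one node.

## III. General Drone Mobility

In this section, the route and the topology are arbitrary. We first describe the visits of the drone to cell $1$.

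Let $Z_0=1$, and let $\sigma(\ell)$ be the time at which the drone's total stay in cell $1$ first exceeds $\pi_1\ell$. Let $J$ be the length of an absence from cell $1$ at speed $1$. Then $\sigma$ has independent stationary increments, with drift $\pi_1$ and jumps distributed as $sJ$ at rate $\pi_1/s$. By renewal theory, $H$ has an atom $\pi_1$ at $0$ and density $\pi_1\mathbb P[J>y]$ on $y>0$. Hence, $\mathbb E[e^{-\theta\sigma(\ell)}]=e^{-\ell\phi(\theta)}$, where
$$\phi(\theta)=\pi_1\theta+\frac{\pi_1}{s}\mathbb E[1-e^{-\theta sJ}]=\theta\,\mathbb E[e^{-\theta sH}].\tag{1}$$
In particular, $\sigma(\ell)$ has mean $\ell$ and variance $2sh\ell$. We also define
$$g(\theta)=\frac{\lambda_d}{k}\,\theta\int_0^\infty e^{-\theta t}\,\mathbb P[Z_t=1\mid Z_0=1]\,dt=\frac{c\,\theta}{\phi(\theta)},\tag{2}$$
where the last equality follows by substituting $t=\sigma(\ell)$.

Next, we observe $v$ at a time $t$. Let $D_w$ be the infimum of the $d\ge0$ such that a packet placed at node $w$ at time $t-d$ reaches $v$ by time $t$. The $D_w$ are distributed as first passage times to $v$, where each directed link has an independent exponential delay with that link's gossip rate [3]. Let $K(r)=|\{w:D_w\le r\}|$.

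The following lemma combines this backward view with the age representation for infinite-server queues in [11].

**Lemma 1.** *Let $T$ have the tail*
$$\mathbb P[T>t]=\mathbb E\Big[\exp\Big(-\frac{\lambda_d}{k}\int_0^tK(t-r)\mathbf 1\{Z_r=1\}\,dr\Big)\Big],\tag{3}$$
*with $Z$ stationary. Then $X_v$ is distributed as $N_0(T+E)$, where $E\sim\mathrm{Exp}(\lambda_s)$ and $N_0,T,E$ are independent. In particular, $\mathbb E[X_v]=\lambda_e/\lambda_s+\lambda_e\mathbb E[T]$. Moreover,*
$$T\overset{d}{=}sH+T_0,\qquad T_0=\min_{i\ge1}\big(\sigma(\ell_i)+D_{w_i}\big).\tag{4}$$
*Here, $(\ell_i)$ is a rate $\pi_1\lambda_d$ Poisson process, the $w_i$ are i.i.d. uniform nodes of the cell, and $H,\sigma,(\ell_i),(w_i),(D_w)$ are independent.*

**Proof:** Let $T$ be the time since the drone made the latest transmission that has reached $v$. Node $v$ holds the version in that transmission. The drone obtained it from the source an independent $\mathrm{Exp}(\lambda_s)$ time earlier, which gives the law of $X_v$.

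Observed at time $t$, the event $T>t$ says that no node $w$ received a transmission during $[0,t-D_w]$. Conditioning on $Z$ and the gossip gives (3). The transmissions to the cell after time $0$ occur at the times $sH+\sigma(\ell_i)$ and go to the nodes $w_i$, which gives (4). $\blacksquare$

We call $T$ the update delay. The proof also shows that $\mathbb P[T_0>t]$ is the probability, given $Z_0=1$, that no transmission made after time $0$ has reached $v$ by time $t$.

## IV. Fully-Connected Cells

In this section, cell $1$ is fully-connected with $k\ge2$, and the route is arbitrary. Let $\gamma=\lambda/(k-1)$ and $\theta_j=\gamma j(k-j)$. We first find the average version age exactly.

**Theorem 1.** *For a fully-connected cell and any irreducible route,*
$$\mathbb E[X_v]=\frac{\lambda_e}{\lambda_s}+\lambda_e\Bigg(\frac{h}{\lambda_m}+\frac1{\pi_1\lambda_d}+\frac1k\sum_{j=1}^{k-1}\frac{1+(k-2j)\,g'(\theta_j)}{\gamma j+g(\theta_j)}\Bigg).\tag{5}$$

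The proof turns a linear system into a trace of triangular matrices. It uses a rank-one commutator relation known from Calogero–Moser systems [12]. That Hilbert-type matrices can commute with banded matrices was observed in [13].

**Proof:** Let $Z_0=1$, and let $Y_t$ count the nodes of the cell reached by transmissions made after time $0$. By symmetry,
$$\mathbb E[T_0]=\frac1k\,\mathbb E\Big[\int_0^\infty(k-Y_t)\,dt\Big].$$
The period with $Y_t=0$ has mean $\mathbb E[\sigma(\ell_1)]=1/(\pi_1\lambda_d)$, as in [6], and ends with $(Z,Y)=(1,1)$. For $1\le j\le k-1$, let $W_x(j)$ be the mean of the integral started from $(Z,Y)=(x,j)$. We must show that $W_1(1)$ equals the sum in (5).

On $\mathbb R^{k-1}$, define $(\boldsymbol Lu)_j=(k-j)(u_j-u_{j+1})$, with $u_k=0$. Let $\boldsymbol A=\mathrm{diag}(1,\dots,k-1)$ and $\boldsymbol\Theta=\gamma\boldsymbol{AL}$, which is upper triangular with diagonal $(\theta_j)$. Let $\boldsymbol\beta$ be the column vector with entries $k-j$, and $\boldsymbol\alpha$ the row vector with entries $1/(k-j)$. First-step analysis gives
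$$\boldsymbol\Theta W_x-\lambda_m\sum_yQ_{xy}W_y=\boldsymbol\beta-\mathbf 1\{x=1\}\frac{\lambda_d}{k}\boldsymbol LW_1 .$$
We multiply by $\mathbb P[Z_t=x]e^{-t\boldsymbol\Theta}$, sum over $x$, and integrate over $t\ge0$. On the left, the integrand is $-\frac{d}{dt}\sum_x\mathbb P[Z_t=x]e^{-t\boldsymbol\Theta}W_x$, whose integral is $W_1$. By (2), we obtain $\boldsymbol\Theta W_1=\boldsymbol\beta-g(\boldsymbol\Theta)\boldsymbol LW_1$. Since $\boldsymbol\alpha\boldsymbol Lu=u_1$,
$$W_1(1)=\boldsymbol{\alpha R\beta},\qquad \boldsymbol R=\big(\gamma\boldsymbol A+g(\boldsymbol\Theta)\big)^{-1}.\tag{6}$$

Now, define $\boldsymbol C$ by $C_{jj}=0$ and
$$C_{jl}=\frac{k-j}{(k-l)(j-l)},\qquad j\ne l.$$
Writing $[\cdot,\cdot]$ for the commutator, we have $[\boldsymbol C,\boldsymbol A]=\boldsymbol I-\boldsymbol{\beta\alpha}$. For $j>l$,
$$(\boldsymbol{C\Theta})_{jl}=\gamma(k-j)\Big(\frac{l}{j-l}-\frac{l-1}{j-l+1}\Big)=\frac{\theta_j}{(j-l)(j-l+1)},$$
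$$(\boldsymbol{\Theta C})_{jl}=\frac{\theta_j}{k-l}\Big(\frac{k-j}{j-l}-\frac{k-j-1}{j-l+1}\Big)=\frac{\theta_j}{(j-l)(j-l+1)}.$$
These hold also for $l=1$ and $j=k-1$, where the out-of-range terms vanish. Thus, $[\boldsymbol C,\boldsymbol\Theta]$ is upper triangular. Its diagonal entries are
$$\gamma j(k-j-1)-\gamma(j-1)(k-j)=\gamma(k-2j).$$

By the product rule for commutators, $[\boldsymbol C,q(\boldsymbol\Theta)]$ is upper triangular with diagonal entries $\gamma(k-2j)q'(\theta_j)$ for every polynomial $q$. The same holds for $g$, since we can choose $q$ to agree with $g$ to order $k$ at every $\theta_j$.

Finally, $\mathrm{tr}(\boldsymbol R[\boldsymbol C,\boldsymbol R^{-1}])=0$, and therefore
$$\boldsymbol{\alpha R\beta}=\mathrm{tr}\,\boldsymbol R-\mathrm{tr}\big(\boldsymbol R[\boldsymbol C,\boldsymbol A]\big)=\mathrm{tr}\,\boldsymbol R+\frac1\gamma\mathrm{tr}\big(\boldsymbol R[\boldsymbol C,g(\boldsymbol\Theta)]\big).$$
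Both $\boldsymbol R$ and $[\boldsymbol C,g(\boldsymbol\Theta)]$ are upper triangular, and reading off their diagonals gives the sum in (5). $\blacksquare$

A speed-up lowers $h/\lambda_m$ in (5), but we will see that the sum moves in the opposite direction. To compare the two effects, we choose the unit of time so that $\gamma=1$, which does not change $d\mathbb E[T]/ds$. We regard $\theta_a=a(k-a)$ as a function of a real variable $a$, and define
$$\mathcal S[F]=-\frac1k\sum_{a=1}^{k-1}F'(a),\qquad \Phi_i(x,z)=\mathcal S\big[\theta_a^{\,i}e^{-x\theta_a-za}\big].$$
The next lemma does not involve the route.

**Lemma 2.** *For $x,z\ge0$, the function $\Phi_2(x,z)$ is nonnegative and nonincreasing in $x$. Further, $\Phi_2(x,z)\le\rho(x)$ for a function $\rho$ with $\int_0^\infty\rho(x)\,dx=\frac{k-1}{2k}$.*

**Proof:** *Step 1: $\Phi_3(0,z)\ge0$ for $z\ge0$.* Let $\partial=d/dz$, $B(z)=z/(e^z-1)$ and $\eta=-B'''$. We have
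$$k\Phi_0(0,z)=z\sum_{a=1}^{k-1}e^{-za}=B(z)-e^{-kz}\big(B(z)+z\big).$$
Inserting a factor $\theta_a$ inside $\mathcal S$ amounts to applying $-\partial(k+\partial)$. Doing so three times gives
$$\begin{aligned}k\Phi_3(0,z)&=(k+\partial)^3\eta+e^{-kz}(k-\partial)^3\eta\\&=(1-e^{-kz})(k+\partial)^3\eta+2ke^{-kz}\big((k^2-3)\eta+3(\eta+\eta'')\big).\end{aligned}\tag{7}$$
Since $k\ge2$, it suffices to show that $\eta$, $(k+\partial)^3\eta$ and $\eta+\eta''$ are nonnegative on $z\ge0$.

With $F(t)=1/(1+e^{-t})$, we have $B(z)=\int_{\mathbb R}F(t)(1-F(t+z))\,dt$. Thus, $B''$ is the density of the difference of two independent logistic variables. Its characteristic function is
$$\Big(\frac{\pi\omega}{\sinh\pi\omega}\Big)^2=\prod_{j\ge1}\Big(1+\frac{\omega^2}{j^2}\Big)^{-2}.$$
Hence, $B''$ is also the density of $\sum_{j\ge1}(E_{j,1}-E_{j,2}+E_{j,3}-E_{j,4})/j$, where the $E_{j,i}$ are i.i.d. $\mathrm{Exp}(1)$.

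Applying $1+\partial/j$ to this density deletes one summand $+E_{j,i}/j$. Therefore, each of
$$B'',\qquad(1+\partial/k)^2B'',\qquad(1+\partial)(1+\partial/k)^2B''$$
is the density of a difference $S-S'$, where $S$ is a sum of independent Laplace variables and $S'\ge0$ is independent of $S$. Symmetric unimodal laws are closed under convolution and weak limits [14], so $S$ has a symmetric unimodal density $p_S$. The density $\mathbb E[p_S(z+S')]$ of $S-S'$ is then nonincreasing on $z\ge0$. This gives $\eta\ge0$. It also gives $(k+\partial)^3\eta\ge0$, because
$$(k+\partial)^3=k^2\big((k-1)+(1+\partial)\big)(1+\partial/k)^2 .$$

For the last function, direct differentiation gives
$$16\sinh^6(z/2)\,(\eta+\eta'')=z(15+14\cosh z+\cosh2z)-22\sinh z-4\sinh2z .$$
The right side is odd and has no linear term. For odd $i\ge3$, the coefficient of $z^i/i!$ is $14i-22+2^{i-1}(i-8)$. This is $0,0,12$ for $i=3,5,7$, and is positive for $i\ge9$. Step 1 follows.

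*Step 2: $\Phi_3(x,z)\ge0$ for $x,z\ge0$.* Substituting $b=k/2-a$, we define
$$u_i(x,z)=e^{k^2x/4+kz/2}\,\Phi_i(x,z)=\frac1k\sum_b\frac{d}{db}\Big[\Big(\frac{k^2}4-b^2\Big)^ie^{xb^2+zb}\Big].$$
The values of $b$ are symmetric about $0$, so $u_i$ is odd in $z$. For $x>0$, let $\varphi_x$ be the centered normal density of variance $2x$. Convolution with $\varphi_x$ maps $e^{zb}$ to $e^{xb^2+zb}$. Hence, for $z\ge0$,
$$u_3(x,z)=\int_0^\infty u_3(0,y)\big(\varphi_x(z-y)-\varphi_x(z+y)\big)\,dy\ge0 .$$
Since $\partial_x\Phi_2=-\Phi_3$ and $\Phi_2\to0$ as $x\to\infty$, the first claim of the lemma follows.

*Step 3: the upper bound.* We have $u_3=(k^2/4-\partial^2)u_2$. Thus, the function
$$\sinh(kz/2)\,\partial u_2-\tfrac k2\cosh(kz/2)\,u_2$$
vanishes at $z=0$ and has derivative $-\sinh(kz/2)\,u_3\le0$. It follows that $u_2/\sinh(kz/2)$, and with it $\Phi_2/(1-e^{-kz})$, is nonincreasing in $z>0$. So $\Phi_2(x,z)$ is at most the limit of the latter ratio at $z=0$, which is $\rho(x)=\frac1k\partial\Phi_2(x,0)$. Finally,
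$$\int_0^\infty\rho(x)\,dx=\frac1k\mathcal S[-a\theta_a]=\frac1{k^2}\sum_{a=1}^{k-1}(2ka-3a^2)=\frac{k-1}{2k}.\qquad\blacksquare$$

We can now answer our question for the model of [6].

**Theorem 2.** *For a fully-connected cell, any irreducible route and all rates,*
$$\frac{k+1}{2k}\,\lambda_eh\;\le\;\frac{d\,\mathbb E[X_v]}{d(1/\lambda_m)}\;\le\;\lambda_eh .\tag{8}$$
*In particular, $\mathbb E[X_v]$ is strictly decreasing in $\lambda_m$. For every fixed route, the ratio of the derivative to $\lambda_eh$ has infimum $\frac12$ and supremum $1$ over all cell sizes and rates.*

**Proof:** With $\gamma=1$, the summand in (5) is the derivative in $j$ of
$$\log\big(j+g(\theta_j)\big)=\log j+\log\big(\phi(\theta_j)+c(k-j)\big)-\log\phi(\theta_j).$$
The derivatives of the last term cancel under $j\leftrightarrow k-j$. Putting $a=k-j$ in the middle term gives
$$\mathbb E[T_0]=\frac1{ck}+\frac1k\sum_{j=1}^{k-1}\frac1j+\mathcal S\big[\log(\phi(\theta_a)+ca)\big].$$
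By (1), $\partial_s\phi(\theta)=-\theta^2\,\mathbb E[He^{-\theta sH}]$. Therefore,
$$\frac{d\,\mathbb E[T]}{ds}=h-\mathbb E[H\Delta(sH)],\qquad\Delta(y)=\mathcal S\Big[\frac{\theta_a^2e^{-y\theta_a}}{\phi(\theta_a)+ca}\Big].\tag{9}$$
We write $1/(\phi(\theta_a)+ca)=\int_0^\infty\mathbb E[e^{-\theta_a\sigma(\ell)-ca\ell}]\,d\ell$. The factor $e^{-ca\ell}$ allows us to differentiate in $a$ under the integral, so
$$\Delta(y)=\int_0^\infty\mathbb E\big[\Phi_2(y+\sigma(\ell),c\ell)\big]\,d\ell .$$
By Lemma 2, $\Delta$ is nonnegative and nonincreasing. Nonnegativity gives the upper bound in (8).

For the lower bound, take $H$ independent of $\sigma$. By (1), the measure $\int_0^\infty\mathbb P[sH+\sigma(\ell)\in\cdot\,]\,d\ell$ has Laplace transform $\mathbb E[e^{-\theta sH}]/\phi(\theta)=1/\theta$. It is therefore Lebesgue measure on $[0,\infty)$. Chebyshev's association inequality and Lemma 2 now give
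$$\mathbb E[H\Delta(sH)]\le h\,\mathbb E[\Delta(sH)]\le h\int_0^\infty\rho(x)\,dx=\frac{k-1}{2k}\,h .$$
This proves (8).

For sharpness, let $s\to0$. Then $\phi(\theta)\to\theta$ and $\phi'(\theta)\to1$, so the derivative in (9) tends to $h(1-\Delta_0)$, where
$$\Delta_0=\mathcal S\Big[\frac{\theta_a^2}{\theta_a+ca}\Big]=\frac ck\sum_{j=1}^{k-1}\Big(1-\frac{c(k+c)}{(j+c)^2}\Big).$$
This tends to $0$ as $c\to0$. On the other hand, convexity gives
$$\sum_{j=1}^{k-1}\frac{c(k+c)}{(j+c)^2}\le\int_{1/2}^k\frac{c(k+c)}{(y+c)^2}\,dy=k-\frac{k+c}{2c+1}.$$
Hence, $\Delta_0\ge\frac{c}{2c+1}-\frac ck$, and this bound tends to $\frac12$ when $c=\sqrt k\to\infty$. $\blacksquare$

## V. Reversible Drone Mobility

In this section, $\boldsymbol Q$ is reversible. This includes fully-connected mobility and the simple random walk on any connected undirected map of cells. We obtain a comparison in the spirit of [8], [9]. It uses the classical representation of a log-convex transition function by random intervals; see [15].

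**Theorem 3.** *If the route is reversible, then for every cell topology, every node $v$ and every $x$, the probability $\mathbb P[X_v>x]$ is nonincreasing in $\lambda_m$.*

**Proof:** By Lemma 1, after conditioning on the gossip, it suffices to show that
$$\mathbb E\Big[\exp\Big(-\int\kappa(r)\mathbf 1\{Z_r=1\}\,dr\Big)\Big]\tag{10}$$
is nondecreasing in $s$ for every bounded measurable $\kappa\ge0$ supported on $[0,t]$.

By the spectral theorem, $p(r)=(e^{r\boldsymbol Q})_{11}$ is $\pi_1$ plus a nonnegative combination of decaying exponentials. Thus, $\mu=(\log p)''\ge0$. Integrating twice gives $\log p(r)=-\int_0^\infty\min(r,x)\mu(x)\,dx$, and so $\log\pi_1=-\int_0^\infty x\mu(x)\,dx$.

Consider a Poisson process of intervals $[a,a+sx]$ with intensity $s^{-1}\mu(x)\,da\,dx$. Let $\xi(r)$ indicate that $r$ lies in none of them. For $r_1<\dots<r_j$,
$$\mathbb E\Big[\prod_{i\le j}\xi(r_i)\Big]=\pi_1\prod_{i<j}p\Big(\frac{r_{i+1}-r_i}{s}\Big)=\mathbb P[Z_{r_1}=\dots=Z_{r_j}=1].$$
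Expanding the exponential, we see that (10) equals $\mathbb E[F]$, where $F=e^{-\Lambda(t)}$ and $\Lambda(r)=\int_{-\infty}^r\kappa(y)\xi(y)\,dy$.

Only the intervals meeting $[0,t]$ matter. Let $\nu_0,\nu_1$ be their finite intensities for two values $s_0<s_1$, and let $\mathbb E_u$ refer to the intensity $(1-u)\nu_0+u\nu_1$. The Poisson perturbation formula [16, Ch. 19] states that, for bounded $F$,
$$\frac d{du}\mathbb E_u[F]=\int\mathbb E_u[F^{+I}-F]\,(\nu_1-\nu_0)(dI),$$
where $F^{+I}$ is the value of $F$ after adding the interval $I$. Here, the right side is
$$\mathbb E_u\Big[F\int_0^\infty\Big(\frac{G(s_1x)}{s_1}-\frac{G(s_0x)}{s_0}\Big)\mu(x)\,dx\Big],\qquad G(y)=\int_{\mathbb R}\big(e^{\Lambda(a+y)-\Lambda(a)}-1\big)\,da .$$
The derivative $G'(y)=\int_{\mathbb R}\Lambda'(b)e^{\Lambda(b)-\Lambda(b-y)}\,db$ is nondecreasing in $y$, and $G(0)=0$. Hence, $G(sx)/s$ is nondecreasing in $s$, and $\frac d{du}\mathbb E_u[F]\ge0$. $\blacksquare$

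## VI. One-Way Ring Drone Mobility

In this section, the route is $1\to2\to\dots\to f\to1$, so $\pi_1=1/f$ and $h=(f-1)/2$. All cells have the same topology, and $v$ is a uniformly random node of cell $1$. Then $\mathbb E[X_v]$ is the average version age of the network. We set $\lambda_m=f/P$ and $\lambda_d=fb$, so that a lap takes mean time $P$. We first identify the limit of a long ring.

**Lemma 3.** *Let $f\to\infty$ with $P,b$ fixed, where the topology and $\lambda$ may depend on $f$. Suppose that $\mathbb E[D_{w_1}^2]$ stays bounded. Suppose also that $(D_{w_i})$ converges in finite-dimensional distributions to a sequence which, given a possibly random function $\kappa$, is i.i.d. with distribution function $\kappa/b$. Then the law and the mean of $T$ converge to those of $PU+T_*$, where $U$ is uniform on $[0,1]$ and independent of $T_*$, and*
$$\mathbb P[T_*>t]=\mathbb E\Big[\prod_{l\ge0}\frac1{1+P\kappa(t-lP)}\Big].\tag{11}$$

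**Proof:** The variable $H$ is a sum of unit exponentials, whose number is uniform on $\{0,\dots,f-1\}$. Thus, $sH\to PU$ in distribution and $sh\to P/2$. By (1), $\phi(\theta)\to(1-e^{-\theta P})/P$. Hence, $\sigma$ converges in finite-dimensional distributions to a process $\sigma_*$ that jumps by $P$ after independent exponential waits of mean $P$.

For fixed $I$, the minimum over $i\le I$ in (4) therefore converges in distribution. It differs from $T_0$ only if $\sigma(\ell_{I+1})-\sigma(\ell_1)\le D_{w_1}$, and the upper limit in $f$ of this probability tends to $0$ as $I\to\infty$. So $T_0$ converges in distribution. Its mean also converges, since $T_0\le\sigma(\ell_1)+D_{w_1}$ has a bounded second moment. The limit has tail $\mathbb E[\exp(-\int_0^\infty\kappa(t-\sigma_*(\ell))\,d\ell)]$, and averaging over the waits gives (11). $\blacksquare$

Our first example shows that the ratio in Theorem 2 can be negative for other topologies. It uses gossip delays that are close to whole numbers of laps.

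**Theorem 4.** *For every $\varepsilon\in(0,1)$, there are a one-way ring, a cell topology that is a tree of maximum degree three, rates $\lambda,\lambda_d$, and speeds $\lambda_m<\lambda_m'$ for which the corresponding network-average version ages $\bar X,\bar X'$ satisfy*
$$\bar X'-\bar X\ge(1-\varepsilon)\,\lambda_eh\Big(\frac1{\lambda_m}-\frac1{\lambda_m'}\Big)>0 .$$

**Proof:** We first choose a function $\kappa$ and then realize it by a tree.

Let $\zeta=\varepsilon/9$. For an integer $L$, set $\kappa_j=\zeta\,2^{-\lceil\log_2(L-j)\rceil}$ for $0\le j<L$, so that
$$\frac{\zeta}{2(L-j)}\le\kappa_j\le\frac{\zeta}{L-j}.\tag{12}$$
Let $\kappa_L=b$, where $b/\zeta$ is a large power of two. Define $\kappa(t)=\kappa_{\min(\lfloor t\rfloor,L)}$ for $t\ge0$, and $\kappa(t)=0$ for $t<0$. Let $V(P)$ be the integral of (11) over $[0,L)$, which does not depend on $b$. Then
$$0\le\mathbb E[T_*]-V(P)\le\sum_{i\ge1}P(1+Pb)^{-i}=\frac1b .$$

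Let $G_j(P)=\prod_{l=0}^j(1+P\kappa_l)^{-1}$ and $P=1+\delta$, with $0\le\delta<1/L$. Take $t\in[j,j+1)$ with $j<L$. If $t-j\ge j\delta$, the product in (11) is $G_j(P)$. If $(i-1)\delta\le t-j<i\delta$ with $1\le i\le j$, the product omits exactly the factor with $\kappa_{j-i}$. Hence,
$$V(P)=\sum_{j<L}G_j(P)\Big(1+\delta P\sum_{l<j}\kappa_l\Big).$$
Write $G_j=G_j(1)$ and $G_{-1}=1$, so that $\kappa_jG_j=G_{j-1}-G_j$. The right derivative at $P=1$ is
$$\begin{aligned}V'(1)&=-\sum_{j<L}\kappa_jG_j+\sum_{l<L}\frac{\kappa_l^2}{1+\kappa_l}\sum_{j=l}^{L-1}G_j\\&\le-1+G_{L-1}+\sum_{l<L}(L-l)\kappa_l\cdot\kappa_lG_l\;\le\;-1+G_{L-1}+\zeta .\end{aligned}$$

By (12), we can fix $L$ with $G_{L-1}\le\zeta$. We then fix $\delta>0$ with $V(1+\delta)-V(1)\le(-1+3\zeta)\delta$, and finally $b\ge1/(\zeta\delta)$. When the lap time is shortened from $1+\delta$ to $1$, the limiting mean delay $P/2+\mathbb E[T_*]$ thus increases by at least $(1-8\zeta)\delta/2$. Meanwhile, the limit of $h/\lambda_m$ decreases by $\delta/2$.

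It remains to build the cell. Let $\mathcal T_0$ be a complete binary tree of depth $\lceil2\log_2f\rceil$. For $1\le j\le L$, the ratio $\kappa_j/\kappa_{j-1}$ is a power of two. To form $\mathcal T_j$, take a complete binary tree with that many leaves, which is a single vertex if the ratio is $1$. Join each leaf to the root of its own copy of $\mathcal T_{j-1}$ by a path of $f$ edges. Each cell is a copy of $\mathcal T_L$, and $\lambda=4f$.

As $f\to\infty$, all but a vanishing fraction of the nodes lie in copies of $\mathcal T_0$. For two such nodes, let $j$ be the least index for which they share a copy of $\mathcal T_j$. The path between them has $2jf+O(\log f)$ hops. All but $O(\log f)$ hops have rate $2f$, and all have rate at least $4f/3$. Their passage time therefore tends to $j$ in mean square, uniformly over the pair.

Each copy of $\mathcal T_j$ contains a fraction $\kappa_j/b$ of the copies of $\mathcal T_0$. Hence, Lemma 3 applies with our $\kappa$. Since $8\zeta<\varepsilon$, any large enough $f$ proves the theorem. $\blacksquare$

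Our second example shows that Theorem 2 cannot be strengthened to a stochastic ordering.

**Theorem 5.** *There are a one-way ring with two connected nodes per cell, rates $\lambda_e,\lambda_s,\lambda,\lambda_d$, and a threshold $x$ for which $\mathbb P[X_v>x]$ is strictly larger at some higher speed than at some lower speed.*

**Proof:** Take $\lambda=1/4$ and $b=2$. Lemma 3 applies with $\kappa(t)=\mathbf 1\{t\ge0\}+\mathbf 1\{t\ge D\}$, where $D\sim\mathrm{Exp}(1/4)$. Fix a positive integer $t$, and define
$$u=t-D,\qquad q=\frac1{1+P},\qquad r=\frac{1+P}{1+2P},\qquad M(y)=|\{l\ge0:(U+l)P\le y\}| .$$
By (11), the limit of $\mathbb P[T>t]$ is $\Psi=\mathbb E[q^{M(t)}r^{M(u)}]$. For $P=1-\delta$ with $\delta\ge0$ small, we have $M(t)=t+\mathbf 1\{U\le t\delta/P\}$. Thus,
$$\Psi=q^t\Big(\mathbb E\big[r^{M(u)}\big]-(1-q)\,\mathbb E\big[r^{M(u)}\mathbf 1\{U\le t\delta/P\}\big]\Big).$$

We differentiate from the right at $\delta=0$, where $q=1/2$, $r=2/3$ and $\frac{d}{d\delta}q^t=\frac t2q^t$. The contributions from $u<0$ cancel. For non-integer $u>0$, the mean of $r^{M(u)}$ over $U$ is the linear interpolation of $j\mapsto r^j$ at $u/P$, and $M(u)=\lceil u\rceil$ when $U$ and $\delta$ are small. Since $r$ increases with $\delta$, ignoring its variation gives a lower bound. Using the density $\frac14e^{(u-t)/4}$ of $u$, we obtain
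$$2^t\,\frac{d\Psi}{d\delta}\Big|_{0^+}\ge\frac{e^{-t/4}}{12}\int_0^t\Big(\frac23\Big)^{\lfloor u\rfloor}e^{u/4}\Big(\frac t2\big(\lceil u\rceil-u\big)-u\Big)\,du .$$
The positive term contributes at least $t/4$ to the integral. The contribution of the negative term is bounded in $t$, since $\frac23e^{1/4}<1$. So the derivative is positive for large $t$.

Fix such a $t$, then a small $\delta>0$, and then a large $f$. The faster drone now has a strictly larger $\mathbb P[T>t]$. Finally, let $\lambda_e=\lambda_s\to\infty$. By Lemma 1, $X_v/\lambda_e$ converges in distribution to $T$, whose law is continuous. Thus, $x=\lambda_et$ works for large $\lambda_e$. $\blacksquare$

## VII. Remarks

**Remark 1.** For fully-connected mobility, (5) is explicit with
$$\pi_1=\frac1f,\qquad h=\frac{(f-1)^2}{f},\qquad g(\theta)=\frac{\lambda_d}{k}\cdot\frac{(f-1)\theta+\lambda_m}{(f-1)\theta+f\lambda_m}.$$
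The terms $h/\lambda_m+f/\lambda_d$ equal $\mathbb E[\tau^2]/(2\mathbb E[\tau])$ for the inter-renewal time $\tau$ whose moments were found in [6]. If $k=1$, Lemma 1 gives (5) with an empty sum, and both bounds in (8) are equalities.

**Remark 2.** Integrating (8) from $1/\lambda_m=0$ shows that, for fully-connected cells,
$$\mathbb E[X_v]=\frac{\lambda_e}{\lambda_s}+\vartheta\,\frac{\lambda_eh}{\lambda_m}+\lambda_e\sum_{j=0}^{k-1}\frac1{\pi_1\lambda_d+k\gamma j}\qquad\text{for some }\vartheta\in\Big[\frac{k+1}{2k},1\Big].$$
The last term is the age of the static network of [2] with source rate $\pi_1\lambda_d$. It can be much smaller than the $\log k$ term in the summary of [6]. For example, with $\lambda,\lambda_e$ fixed and $\pi_1\lambda_d=k/\log^2k$, it is $\Theta(\log\log k)$.

**Remark 3.** Theorems 2 and 3 show that a faster drone can raise the average version age only if the route is non-reversible and the cell is not fully-connected. The examples in Section VI use long rings and nearby speeds, and we do not claim that the relative increase in age is large. We have not characterized the topologies, beyond the fully-connected one, for which speed helps on every route.

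## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, 2012.

[2] R. D. Yates, "The age of gossip in networks," in *IEEE ISIT*, 2021. arXiv:2102.02893.

[3] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710.

[4] V. Tripathi, R. Talak, and E. Modiano, "Age optimal information gathering and dissemination on graphs," *IEEE Trans. Mobile Comput.*, vol. 22, no. 1, pp. 54–68, 2023.

[5] A. Srivastava and S. Ulukus, "Mobility in age-based gossip networks," arXiv:2409.18094.

[6] A. Srivastava and S. Ulukus, "Age of gossip with cellular drone mobility," arXiv:2601.05983.

[7] S. M. Ross, "Average delay in queues with non-stationary Poisson arrivals," *J. Appl. Probab.*, vol. 15, 1978.

[8] C.-S. Chang, X. Chao, and M. Pinedo, "Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture," *Adv. Appl. Probab.*, vol. 23, 1991.

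[9] N. Bäuerle and T. Rolski, "A monotonicity result for the workload in Markov-modulated queues," *J. Appl. Probab.*, vol. 35, 1998.

[10] M. Holmes and Y. Peres, "Monotonicity of multiple-cover times under uniform speed-up," arXiv:2612.04666.

[11] R. Talak and E. Modiano, "Age-delay tradeoffs in queueing systems," arXiv:1911.05601.

[12] D. Kazhdan, B. Kostant, and S. Sternberg, "Hamiltonian group actions and dynamical systems of Calogero type," *Comm. Pure Appl. Math.*, vol. 31, 1978.

[13] F. A. Grünbaum, "A remark on Hilbert's matrix," *Linear Algebra Appl.*, vol. 43, 1982.

[14] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Academic Press, 1988.

[15] J. F. C. Kingman, *Regenerative Phenomena*. Wiley, 1972.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
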